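# A Short Proof of the Optimality Conditions for Kernel Support Vector Machines with the $\ell_0$-Norm Hinge Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** The kernel support vector machine with the $\ell_0$-norm hinge loss ($\ell_0$-KSVM) has a nonconvex and discontinuous objective. Lin, Yao and Liu proved that its proximal stationary points, Karush-Kuhn-Tucker (KKT) points and local minimizers nevertheless coincide. We give a short, self-contained proof, valid for every positive semidefinite kernel matrix. First, both notions of stationarity reduce to one sign condition on the multiplier. Second, under this condition the objective splits into two terms that are minimized separately. Finally, the multiplier at a local minimizer is found by minimizing the KKT residual. The proof uses no subdifferential calculus, no auxiliary hard-margin problem and no multiplier theorem.

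## 1 Introduction

A support vector machine (SVM) balances the width of a margin against a penalty on the samples that violate it [1]. Let $(x_i,y_i)\in\mathbb R^d\times\{-1,1\}$, $i\in\mathbb N_m:=\{1,\dots,m\}$, be the training samples, and let $\phi$ map $\mathbb R^d$ into a Hilbert space $\mathcal F$. Charging the same price $C>0$ for every violation [2] gives the $\ell_0$-KSVM model

$$
\min_{w\in\mathcal F,\ b\in\mathbb R}\ \frac12\|w\|_{\mathcal F}^2+C\sum_{i=1}^m\ell_{0/1}\big(1-y_i(\langle w,\phi(x_i)\rangle_{\mathcal F}+b)\big),\tag{1.1}
$$

where $\ell_{0/1}(s)=1$ for $s>0$ and $\ell_{0/1}(s)=0$ for $s\le0$.

Wang et al. [3] introduced proximal stationary points for the linear model and showed that they are local minimizers. Liu et al. [4] studied a kernel version. Zhou et al. [5] proved that local minimizers are proximal stationary under a full row rank condition. Lin, Yao and Liu [6, Theorems 3.13 and 3.14] established the equivalence of proximal stationarity, the KKT conditions and local optimality for $\ell_0$-KSVM, with no rank condition. Their proof computes the limiting subdifferential of the loss composed with an affine map, using metric subregularity and the calculus of normal cones.

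Zhang, Xiu and Qi [7], [8], [9] obtain results of this kind through an auxiliary constrained problem, which is the simplest earlier route we know. For the linear SVM, they show that a point is a local minimizer exactly when it solves the hard-margin SVM on the samples where it has zero loss [8, Lemma 3.2]. The multiplier then comes from the KKT theorem of convex programming.

In this paper we prove the theorem of [6] directly from the definitions. Beyond elementary calculus, we use only that a continuous function attains its minimum on a nonempty compact set. Sufficiency follows from one identity. For necessity, we choose the multiplier of the correct sign that has the smallest KKT residual. Moving against this residual leaves the loss unchanged, so at a local minimizer the residual must vanish.

The contribution is this direct argument, and its ingredients have precedents. Using a least-squares residual as a descent direction is a classical way to prove Farkas' lemma; see Dax [10]. The difficult step there is to show that the least-squares minimum is attained. Here that step takes one line, by the computation behind the familiar fact that the hard-margin multipliers sum to $\|w\|^2$ [1]. The formulas for the subdifferential and the proximal operator of the loss are known [3], [5], [6], as is their coordinatewise comparison [7], [11]. We prove everything we use from these sources.

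Section 2 fixes the matrix form of the model. Section 3 proves the equivalence in Theorems 3.6 and 3.7 and compares the proof with the earlier ones. Section 4 concludes.

## 2 The matrix form

Let $K:=[\langle\phi(x_i),\phi(x_j)\rangle_{\mathcal F}]_{i,j\in\mathbb N_m}$. This matrix is positive semidefinite and may be singular. For $z=(c,b)\in\mathbb R^m\times\mathbb R$ and $u\in\mathbb R^m$, put

$$
f(z):=\tfrac12c^\top Kc,\qquad Az:=\operatorname{diag}(y)Kc+by,\qquad L_{0/1}(u):=\sum_{i=1}^m\ell_{0/1}(u_i).
$$

Substituting $w=\sum_ic_i\phi(x_i)$ in (1.1) gives the problem for which the theorem of [6] is stated:

$$
\min_{z,u}\ f(z)+CL_{0/1}(u)\qquad\text{s.t.}\quad u+Az=\mathbf 1.\tag{2.1}
$$

Here $\mathbf 1$ is the all-ones vector. The function $f$ is convex, and for $\lambda\in\mathbb R^m$,

$$
\nabla f(z)+A^\top\lambda=\big(Kc+K\operatorname{diag}(y)\lambda,\ \langle y,\lambda\rangle\big).\tag{2.2}
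$$

## 3 Optimality of $\ell_0$-KSVM

We write $\|\cdot\|$ for the Euclidean norm and $e_i$ for the $i$th unit vector. The proof is organized around the closed convex cone

$$
\Lambda(u):=\{\lambda\in\mathbb R^m:\ \lambda_i\le0\ \text{ and }\ \lambda_iu_i=0\ \text{ for all } i\in\mathbb N_m\}.
$$

**Definition 3.1** (see [12, Definition 8.3]). A vector $g$ is a *regular subgradient* of $h:\mathbb R^m\to\mathbb R$ at $u$ if

$$
\liminf_{u\ne u'\to u}\frac{h(u')-h(u)-\langle g,u'-u\rangle}{\|u'-u\|}\ge0 .
$$

The *limiting subdifferential* $\partial h(u)$ consists of all limits of regular subgradients taken at points $u^k\to u$ with $h(u^k)\to h(u)$.

### 3.1 Limiting subdifferential of the loss

We need two facts about the loss.

**Lemma 3.2.** Let $u\in\mathbb R^m$.

(i) If $v\in\mathbb R^m$ satisfies $v_i\le0$ whenever $u_i=0$, then $L_{0/1}(u+tv)=L_{0/1}(u)$ for all small $t>0$.

(ii) If $\lambda\in\Lambda(u)$, then $u$ is a local minimizer of $CL_{0/1}+\langle\lambda,\cdot\rangle$.

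*Proof.* (i) The nonzero coordinates keep their signs, and the zero coordinates stay nonpositive.

(ii) Consider the $i$th summand $C\ell_{0/1}(s)+\lambda_is$. If $u_i\ne0$, then $\lambda_i=0$ and the summand is constant near $u_i$. If $u_i=0$, the summand vanishes there, equals $\lambda_is\ge0$ for $s<0$, and equals $C+\lambda_is>0$ for small $s>0$. $\square$

**Lemma 3.3.** We have $0\in C\partial L_{0/1}(u)+\lambda$ if and only if $\lambda\in\Lambda(u)$.

*Proof.* If $\lambda\in\Lambda(u)$, then $-\lambda/C$ is a regular subgradient at $u$ by Lemma 3.2(ii), and hence a limiting one.

Conversely, a regular subgradient $g$ at $u$ satisfies $\langle g,v\rangle\le0$ for every $v$ in Lemma 3.2(i). Taking $v=-e_i$, and also $v=e_i$ when $u_i\ne0$, gives $g_i\ge0$ and $g_iu_i=0$. These relations pass to limits in $(u,g)$, so they hold for every $g\in\partial L_{0/1}(u)$. Apply them to $g=-\lambda/C$. $\square$

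### 3.2 First-order optimality conditions

By (2.2), the next two definitions agree with those of [6].

**Definition 3.4.** A point $(z^*,u^*)$ is a *KKT point* of (2.1) with multiplier $\lambda$ if $0\in C\partial L_{0/1}(u^*)+\lambda$ and

$$
u^*+Az^*=\mathbf 1,\qquad \nabla f(z^*)+A^\top\lambda=0.\tag{3.1}
$$

For $\gamma>0$, the proximal operator at $\eta\in\mathbb R^m$ minimizes $C\ell_{0/1}(s)+(s-\eta_i)^2/(2\gamma)$ in each coordinate. If $\eta_i\le0$, the minimizer is $\eta_i$. Otherwise the candidates are $0$, with value $\eta_i^2/(2\gamma)$, and $\eta_i$, with value $C$. Breaking ties in favor of $0$, as in [6], gives

$$
[\operatorname{Prox}_{\gamma CL_{0/1}}(\eta)]_i=
\begin{cases}0,&0<\eta_i\le\sqrt{2\gamma C},\\ \eta_i,&\text{otherwise.}\end{cases}\tag{3.2}
$$

**Definition 3.5.** A point $(z^*,u^*)$ is a *proximal stationary point* of (2.1) with multiplier $\lambda$ if (3.1) holds and, for some $\gamma>0$,

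$$
\operatorname{Prox}_{\gamma CL_{0/1}}(u^*-\gamma\lambda)=u^*.\tag{3.3}
$$

The following two theorems make up the equivalence proved in [6].

**Theorem 3.6.** A point is a proximal stationary point of (2.1) with multiplier $\lambda$ if and only if it is a KKT point with the same multiplier.

*Proof.* By (3.2), the $i$th equation in (3.3) holds exactly when

$$
\Big(u_i^*=0\ \text{ and }\ 0<-\lambda_i\le\sqrt{2C/\gamma}\Big)\quad\text{or}\quad\Big(\lambda_i=0\ \text{ and }\ u_i^*\notin\big(0,\sqrt{2\gamma C}\,\big]\Big).
$$

Thus (3.3) implies $\lambda\in\Lambda(u^*)$. Conversely, let $\lambda\in\Lambda(u^*)$. For all small $\gamma>0$, the first alternative holds wherever $\lambda_i<0$ and the second wherever $\lambda_i=0$. Lemma 3.3 completes the proof. $\square$

**Theorem 3.7.** A point $(z^*,u^*)$ is a proximal stationary point of (2.1) if and only if it is a local minimizer.

*Proof.* By Theorem 3.6 and Lemma 3.3, proximal stationarity means that (3.1) holds for some $\lambda\in\Lambda(u^*)$.

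Suppose that such a $\lambda$ exists. At every feasible point,

$$
f(z)+CL_{0/1}(u)=\big[f(z)+\langle\lambda,Az-\mathbf 1\rangle\big]+\big[CL_{0/1}(u)+\langle\lambda,u\rangle\big].\tag{3.4}
$$

The first bracket is convex and has zero gradient at $z^*$, so $z^*$ minimizes it. The second has a local minimum at $u^*$ by Lemma 3.2(ii). Hence $(z^*,u^*)$ is a local minimizer.

Conversely, let $(z^*,u^*)$ be a local minimizer, and put $p:=\nabla f(z^*)$. Since $\mathbf 1=u^*+Az^*$, every $\mu\in\Lambda(u^*)$ satisfies

$$
\sum_{i=1}^m|\mu_i|=-\langle\mu,\mathbf 1\rangle=-\langle A^\top\mu,z^*\rangle\le\|A^\top\mu\|\,\|z^*\|.\tag{3.5}
$$

Therefore $\mu\mapsto\|p+A^\top\mu\|^2$ has compact sublevel sets in $\Lambda(u^*)$, and attains its minimum over $\Lambda(u^*)$ at some $\lambda$. Put $r:=p+A^\top\lambda$. We show that $r=0$.

For $t\in[0,1]$, the cone $\Lambda(u^*)$ contains $(1-t)\lambda$, and it contains $\lambda-te_i$ whenever $u_i^*=0$. The right derivative of $\|p+A^\top\mu\|^2$ at $t=0$ along each of these segments is nonnegative, which gives

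$$
\langle A^\top\lambda,r\rangle\le0,\qquad (Ar)_i\le0\ \text{ whenever }u_i^*=0.\tag{3.6}
$$

The points $(z^*-tr,\ u^*+tAr)$ are feasible. By (3.6) and Lemma 3.2(i), their loss equals $L_{0/1}(u^*)$ for small $t>0$. Local optimality then gives $f(z^*-tr)\ge f(z^*)$ for small $t>0$, so $\langle p,r\rangle\le0$. Consequently,

$$
\|r\|^2=\langle p,r\rangle+\langle A^\top\lambda,r\rangle\le0 .
$$

Thus $r=0$, and (3.1) holds. $\square$

This completes the proof of the equivalence. It does not depend on the remarks below.

**Remark 3.8.** The argument differs from the earlier ones in both directions of Theorem 3.7.

(i) To prove local optimality, both [6, Appendix B] and [8, Lemma 3.2] divide a neighborhood into two regions. They use convexity in one, and in the other they compare the variation of $f$ with the jump of the loss. Identity (3.4) separates $f$ from the loss, so only the one-variable check in Lemma 3.2(ii) remains.

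(ii) To obtain the multiplier, [6] quotes an error bound for polyhedra and a rule for normal cones. The route through a convex subproblem quotes the KKT theorem, whose usual proofs rest on Farkas' lemma or a separation theorem. Here (3.5) and (3.6) replace both the reduction and the quoted results.

(iii) The proof applies to any matrix $A$ and any differentiable convex $f$. Estimate (3.5) does use the positivity of the right-hand side $\mathbf 1$, so it does not cover the arbitrary affine maps allowed in [9].

(iv) Theorem 3.7 contains the nontrivial half of Gordan's theorem of the alternative, as Appendix A shows. Any proof must therefore include or quote a step of that strength. Here that step is the least-squares choice of $\lambda$.

**Remark 3.9.** The results also hold for the set-valued proximal operator, with (3.3) read as an inclusion. The only extra case in Theorem 3.6 is $\lambda_i=0$ and $u_i^*=\sqrt{2\gamma C}$, which satisfies the conditions defining $\Lambda(u^*)$. Under convention (3.2), one needs the strict inequality $\gamma<(u_i^*)^2/(2C)$ for each $u_i^*>0$. The explicit choice of $\gamma$ in [6] can give equality, and taking $\gamma$ small avoids this.

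## 4 Conclusion

We have given an elementary proof that the proximal stationary points, KKT points and local minimizers of $\ell_0$-KSVM coincide, with no condition on the data or on the rank of the kernel matrix. Both stationarity conditions amount to (3.1) with $\lambda\in\Lambda(u^*)$. Such a multiplier splits the objective into two separately minimized terms, and at every local minimizer a sign-constrained least-squares problem produces one.

## Appendix A. Proof of Remark 3.8(iv)

Let $q_1,\dots,q_n\in\mathbb R^k$, and suppose that no $v$ satisfies $\langle v,q_i\rangle>0$ for all $i$. Gordan's theorem asserts that $0$ is then a convex combination of the $q_i$. We deduce this from Theorem 3.7.

Take the linear kernel and $C=1$. Give the samples $x_i=(q_i,1)$, $i\le n$, the label $1$, and give $x_{n+1}=(0,-1)$ the label $-1$. If $w=(v,s)$ and $b$ have zero loss, then $\langle v,q_i\rangle+s+b\ge1$ and $s-b\ge1$. Hence $\langle v,q_i\rangle\ge2(1-s)$ for all $i$, which forces $s\ge1$. A point with nonzero loss has objective at least $1$, so the objective is always at least $1/2$. This value is attained at $w^*=-x_{n+1}=(0,1)$ and $b^*=0$.

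Theorem 3.7 now gives $\lambda\le0$ with $\langle y,\lambda\rangle=0$ and $K(c^*+\operatorname{diag}(y)\lambda)=0$, where $c^*=-e_{n+1}$. Since $K$ is the Gram matrix of the samples, the last equation means $w^*=-\sum_jy_j\lambda_jx_j$. It follows that

$$
\sum_{i=1}^n(-2\lambda_i)q_i=0,\qquad\sum_{i=1}^n(-2\lambda_i)=1 .\qquad\square
$$
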